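# Stochastic Primal-Dual Three Operator Splitting for the Relative Difference Prior, with Extension to Acceleration without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TOS-SPDHG algorithm of Tang, Ehrhardt and Schönlieb is motivated by PET reconstruction with the relative difference prior. Its theory requires a Lipschitz gradient, which this prior lacks unless it is smoothed. We ask whether the algorithm solves this problem anyway, and how fast the problem can be solved at the same cost per iteration. We prove global convergence for suitable constant steps when a solution has no two neighbouring zero pixels. Otherwise the algorithm can fail for all constant diagonal steps. We then give an extension with rate $O(1/K)$ for arbitrary convex data terms, and rate $O(1/K^2)$ in expected objective value for smooth ones, including the Poisson likelihood with background. These bounds need neither smoothing nor a positive solution. They hold for every prior that is smooth relative to the entropy on a box.

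## 1 Introduction

Penalized reconstruction in positron emission tomography (PET) is a convex problem with three terms:
$$\min_{x\in\mathbb R^d}\ P(x):=\sum_{i=1}^n f_i(A_ix)+g(x)+h(x).\tag{1}$$
The $f_i$ measure the fit to $n$ subsets of the data, $g$ confines the pixel values, and $h$ is a prior. With $f(y)=\sum_if_i(y_i)$ and $(Ax)_i=A_ix$, the associated saddle function is
$$\Phi(x,y)=g(x)+h(x)+\langle Ax,y\rangle-f^*(y).$$

Tang et al. (2022) introduced TOS-SPDHG, which adds the gradient step of Condat (2013) and Vũ (2013) to the SPDHG method of Chambolle et al. (2018). They prove an ergodic $O(1/K)$ rate when $\nabla h$ is Lipschitz. To explain why the third operator is needed, they point to the relative difference prior (RDP) of the clinical Q.Clear reconstruction:
$$h(x)=\sum_{\{j,l\}\in\mathcal E}w_{jl}\,\phi(x_j,x_l),\qquad \phi(u,v)=\frac{(u-v)^2}{u+v+\gamma|u-v|+\epsilon},\qquad\phi(0,0)=0.\tag{2}$$
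Here $x\ge0$, $\mathcal E$ is the set of neighbouring pixel pairs, $w_{jl}>0$, and $\gamma,\epsilon\ge0$.

The original prior (Nuyts et al., 2002) has $\epsilon=0$. Its gradient is then discontinuous wherever two neighbouring pixels vanish. For $\epsilon>0$ the Lipschitz constant is of order $1/\epsilon$, and the objective changes by $O(\epsilon)$. Balancing the two errors gives only $O(K^{-1/2})$ for TOS-SPDHG, and $O(1/K)$ with Nesterov acceleration. We prove the following.

- TOS-SPDHG converges globally for $\epsilon=0$ if no two neighbouring pixels of a solution vanish, with steps depending on that solution (Theorem 1). Without this condition it can fail for all constant diagonal steps (Proposition 1).
- Evaluating $\nabla h$ at a running average restores the $O(1/K)$ rate on every instance (Theorem 2).
- An image-dependent preconditioner and a vanishing logarithmic barrier give $O(1/K^2)$ for smooth data terms, uniformly in $\epsilon\ge0$ (Theorem 3).

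To our knowledge, no rate better than $O(1/K)$ was known for PET with the unsmoothed RDP. The ordered subsets methods used for this problem rely on diminishing steps (Ahn and Fessler, 2003; Guo et al., 2021). The accelerated PET analysis of Lin et al. (2024) assumes a Lipschitz gradient and a fixed preconditioner. Ehrhardt et al. (2025) show experimentally that the curvature of the smoothed RDP should enter the preconditioner, and our step-size matrix has a similar form.

Our analysis uses relative smoothness (Bauschke et al., 2017; Lu et al., 2018). Under this assumption, Bregman methods generally guarantee $O(1/K)$. Accelerated Bregman schemes have been studied (Hanzely et al., 2021; Yamashita et al., 2026), but acceleration is impossible for general kernels (Dragomir et al., 2022). It is also impossible for the entropy on high-dimensional simplices (Aguirre and Ostrovskii, 2026). We obtain it by using an upper bound on each pixel.

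## 2 Three operator splitting and the relative difference prior

Throughout, $f_i$ and $g$ are proper, closed and convex. The domain of $g$ lies in a box $X=\prod_j[0,M_j]$ and contains a strictly positive point. We assume that $\Phi$ has a saddle point $(x^\star,y^\star)$, and write $P^\star=P(x^\star)$. Fix $N>0$ with $\|A_i\|\le N$ for all $i$. We use the notation $\|x\|_H^2=\langle Hx,x\rangle$ and
$$\operatorname{prox}^T_g(v)=\arg\min_z\ g(z)+\tfrac12\|z-v\|^2_{T^{-1}}.$$

The indices $i_k$ are independent and uniform on $\{1,\dots,n\}$. Starting from $x^0\in\operatorname{dom}g$ and $\bar y^0=y^0$, **TOS-SPDHG** iterates
$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_g^T\big(x^k-T(A^\top\bar y^k+\nabla h(x^k))\big),\\
y_i^{k+1}&=\operatorname{prox}^{\sigma}_{f_i^*}(y_i^k+\sigma A_ix^{k+1})\ \text{ if }i=i_k,\qquad y_i^{k+1}=y_i^k\ \text{ otherwise},\\
\bar y^{k+1}&=y^{k+1}+n(y^{k+1}-y^k).
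\end{aligned}$$
For $\epsilon=0$ we set $\nabla\phi(0,0)=0$, which is the value for every $\epsilon>0$.

In PET, $A$ is nonnegative and $f(t)=\sum_m\big(t_m-b_m\log(t_m+r_m)\big)$, with counts $b_m\ge0$ and background $r_m$. Suppose all $r_m>0$. Following Chambolle et al. (2018), we replace each summand on $t_m<0$ by its second-order Taylor polynomial at zero. This leaves (1) unchanged, and makes $f^*$ $\nu$-strongly convex whenever $1/\nu\ge\max_mb_m/r_m^2$.

### 2.1 Extension to entropy-smooth priors

The extension uses curvature constants $\ell_j>0$. For the RDP, assuming that each pixel has a neighbour, they are $\ell_j=2\sum_{l}w_{jl}$. Choose weights $a_k>0$ and $\Gamma_0>0$, and put
$$\Gamma_{k+1}=\Gamma_k+a_k,\quad \alpha_k=\frac{a_k}{\Gamma_{k+1}},\quad \mu_k=\frac12\Big(\frac{a_{k+1}}{a_k}-1\Big)^2,\quad B(z)=\sum_j\ell_j(z_j-M_j\log z_j).$$
Start from a strictly positive $z^0=x^0\in\operatorname{dom}g$ and from $\bar y^0=y^0\in\operatorname{dom}f^*$. Then **TOS-SPDHG-ES** iterates
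$$\begin{aligned}
\tilde x^k&=(1-\alpha_k)x^k+\alpha_kz^k,\qquad T_k^{-1}=\frac1{\tau_k}I+\frac{a_k}{\Gamma_k}\operatorname{diag}\Big(\frac{\ell_j}{x^k_j}\Big),\\
z^{k+1}&=\operatorname{prox}^{T_k}_{g+\mu_kB}\big(z^k-T_k(A^\top\bar y^k+\nabla h(\tilde x^k))\big),\\
x^{k+1}&=(1-\alpha_k)x^k+\alpha_kz^{k+1},\\
y_i^{k+1}&=\operatorname{prox}^{\sigma_k}_{f_i^*}(y_i^k+\sigma_k A_iz^{k+1})\ \text{ if }i=i_k,\qquad y_i^{k+1}=y_i^k\ \text{ otherwise},\\
\bar y^{k+1}&=y^{k+1}+\frac{a_k}{a_{k+1}}\,n(y^{k+1}-y^k).
\end{aligned}$$
The barrier is omitted when $\mu_k=0$. The points $x^k$ and $\tilde x^k$ stay positive because $\alpha_k<1$.

If $g$ is the indicator of $X$, the proximal step at a point $v$ is explicit:
$$z_j=\min\Big\{M_j,\ \tfrac12\Big(v_j-\beta_j+\sqrt{(v_j-\beta_j)^2+4\beta_jM_j}\Big)\Big\},\qquad\beta_j=\mu_k\ell_j(T_k)_{jj}.$$
An iteration then costs the same as one of TOS-SPDHG, plus $O(d)$ operations. We use two schedules.

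**(I)** Take $a_k=1$, $\Gamma_k=k+1$, and constant steps with $n\tau\sigma N^2\le1$. Here $\mu_k=0$.

**(II)** For $\nu$-strongly convex $f^*$ with $\nu>0$, write $\kappa=k+6n$ and take
$$a_k=\kappa(\kappa+1),\quad\Gamma_k=\frac{(\kappa-1)\kappa(\kappa+1)}3,\quad\sigma_k=\frac{2n\alpha_k}\nu,\quad\tau_k=\frac{\nu}{4n^2N^2\alpha_k}.$$
Here $\alpha_k=3/(\kappa+2)$ and $\mu_k=2/\kappa^2$.

The averaging comes from accelerated primal-dual methods (Chen et al., 2014; Driggs et al., 2024). The new difficulty is that the metric changes at every step and degenerates at vanishing pixels. The barrier is designed to pay for these changes. Negative terms produced by logarithmic barriers play a related role in online learning (Agarwal et al., 2017; Luo et al., 2018).

## 3 Convergence Analysis for TOS-SPDHG and TOS-SPDHG-ES

The following instance of relative smoothness replaces the Lipschitz assumption.

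**Definition.** A function $h$ is *$\ell$-entropy-smooth on $X$* if it is convex and continuous on $\mathbb R^d_+$, differentiable in the interior, and $\sum_j\ell_jx_j\log x_j-h(x)$ is convex on $X$.

For positive $x,x'\in X$, Taylor's formula for $t\log t$ then gives
$$h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+\frac12\sum_j\frac{\ell_j(x_j'-x_j)^2}{\min(x_j,x_j')}.\tag{3}$$
Our bounds involve
$$\Lambda=\sum_j\ell_jM_j,\qquad\chi_0=\sum_j\frac{\ell_j(x_j^0-x_j^\star)^2}{x^0_j}.$$
If $x^0\ge M/2$, then $|x^0_j-x_j^\star|\le x_j^0$, so $\chi_0\le\Lambda$.

For either algorithm, let $\hat y^{k+1}$ be the vector obtained by updating all dual blocks. Put
$$\delta^k=\hat y^{k+1}-y^k,\qquad\Delta^k=n(y^{k+1}-y^k),\qquad\Delta^{-1}=0.$$

### 3.1 Convergence analysis

We need three lemmas. The first concerns the prior.

**Lemma 1.** *Let $h$ be the RDP (2).*

*(a) For all $\gamma,\epsilon\ge0$, $h$ is $\ell$-entropy-smooth with $\ell_j=2\sum_lw_{jl}$.*

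*(b) Let $\epsilon=0$, and suppose $x_j^\star+x_l^\star>0$ for all $\{j,l\}\in\mathcal E$. Then for all $x,x'\ge0$,*
$$\langle\nabla h(x)-\nabla h(x^\star),x'-x^\star\rangle\ge-\frac{L^\star}2\|x'-x\|^2,\qquad L^\star:=8\max_j\sum_l\frac{w_{jl}}{x_j^\star+x_l^\star}.$$

The next two lemmas concern TOS-SPDHG-ES with an $\ell$-entropy-smooth $h$. Write $\psi=g+h$ and
$$e^k=z^k-x^\star,\quad t_k=\frac{a_k}{\tau_k},\quad H_k=a_k^2\operatorname{diag}\Big(\frac{\ell_j}{\Gamma_kx_j^k}\Big),\quad m_k=\frac{(a_{k+1}-a_k)^2}{a_k}.$$

**Lemma 2.** *The quantity $U_k=\Gamma_k(\psi(x^k)-\psi(x^\star))+\frac12\|e^k\|^2_{H_k}$ satisfies*
$$U_{k+1}-U_k+a_k\langle Ae^{k+1},\bar y^k\rangle\le\frac{t_k}2\big(\|e^k\|^2-\|e^{k+1}\|^2-\|z^{k+1}-z^k\|^2\big)+\frac{m_k\Lambda}2.$$

Thus a change of metric costs at most $m_k\Lambda/2$, however small the pixels become.

**Lemma 3.** *Let $f^*$ be $\nu$-strongly convex, with $\nu\ge0$. Put $s_k=a_k/\sigma_k$, $s_k'=s_k+\nu a_k$ and $c_k=s_k+(n-1)s_k'$. Suppose that for all $k$,*
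$$t_k\le t_{k+1},\qquad c_{k+1}\le ns_k',\qquad n\tau_k\sigma_kN^2\le\rho\le1.\tag{4}$$
*Let $D(y)=P^\star-\Phi(x^\star,y)\ge0$. With sums over $0\le k<K$, define*
$$S=\sum s_k\mathbb E\|\delta^k\|^2,\qquad\Xi=\sum s_k'(\Delta^k-\delta^k),$$
$$R=\frac{t_0}2\|e^0\|^2+\frac{t_{K-1}-t_0}2\|M\|^2+\frac{a_0^2}{2\Gamma_0}\chi_0+\frac\Lambda2\sum m_k.$$
*Then every $y\in\operatorname{dom}f^*$, possibly depending on $i_0,\dots,i_{K-1}$, satisfies*
$$\begin{aligned}
&\mathbb E\Big[\Gamma_K(\Phi(x^K,y)-P^\star)+\sum a_kD(\hat y^{k+1})\Big]+\frac{1-\rho}2S\\
&\qquad\le R+\mathbb E\Big[\Gamma_0(\Phi(x^0,y)-P^\star)+\frac{c_0}2\|y^0-y\|^2-\langle\Xi,y-y^\star\rangle\Big].
\end{aligned}$$

Our first theorem concerns the unmodified algorithm. Its step-size condition is that of Tang et al., with the infinite Lipschitz constant replaced by $L^\star$.

**Theorem 1.** *In the setting of Lemma 1(b), run TOS-SPDHG with $T=\tau I$ and $1/\tau>L^\star+n\sigma N^2$. From any starting point, almost surely, the iterates are bounded and all their cluster points are saddle points.*

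The admissible step shrinks as neighbouring pixels of $x^\star$ approach zero. The next two results have no such restriction.

**Theorem 2.** *Let $h$ be $\ell$-entropy-smooth on $X$. With schedule (I) and $y_{(K)}=\frac1K\sum_{k=1}^Ky^k$,*
$$\mathbb E\big[\Phi(x^K,y^\star)-\Phi(x^\star,y_{(K)})\big]\le\frac{C_0}K,$$
*where*
$$C_0=n\big(\Phi(x^0,y^\star)-\Phi(x^\star,y^0)\big)+\frac{\|x^0-x^\star\|^2}{2\tau}+\frac{n\|y^0-y^\star\|^2}{2\sigma}+\frac{\chi_0}2.$$
*The same bound holds if $T_k$ is frozen at $T_0$.*

**Theorem 3.** *Let $h$ be $\ell$-entropy-smooth on $X$, and let $f^*$ be $\nu$-strongly convex with $\nu>0$. Use schedule (II) with $y^0=\nabla f(Ax^0)$, and suppose $\chi_0\le\Lambda$. Then for every $K\ge1$,*
$$\mathbb EP(x^K)-P^\star\le16\Big(\frac{6n}{K+6n}\Big)^3\big(P(x^0)-P^\star\big)+\frac{300\,n^2N^2\|M\|^2/\nu+125\,\Lambda}{(K+6n)^2}.$$

By Lemma 1(a), Theorem 3 covers box-constrained PET with positive background and the RDP, for all $\gamma,\epsilon\ge0$. There is no conflict with the lower bound on simplices, since $\Lambda$ grows with the dimension.

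### 3.2 Convergence proof

We handle the dual sampling along the lines of Chambolle et al. (2018) and Alacaoglu et al. (2022). The latter also isolate a martingale term to treat random comparison points.

Let $\mathbb E_k$ condition on $i_0,\dots,i_{k-1}$. These indices determine $\delta^k$ and the primal point computed at step $k$. Since $\Delta^k$ is supported on one block,
$$\mathbb E_k\Delta^k=\delta^k,\qquad\mathbb E_k\|\Delta^k\|^2=n\|\delta^k\|^2,\qquad\|A^\top\Delta^k\|\le N\|\Delta^k\|.\tag{5}$$
Expanding squares gives, for every $y$,
$$\|\hat y^{k+1}-y\|^2=n\|y^{k+1}-y\|^2-(n-1)\|y^k-y\|^2+2\langle\Delta^k-\delta^k,y-y^\star\rangle+\eta_k,\tag{6}$$
where
$$\eta_k=2\langle\Delta^k-\delta^k,y^\star-y^k\rangle+\|\delta^k\|^2-\|\Delta^k\|^2/n.$$
The term $\eta_k$ does not involve $y$, and $\mathbb E_k\eta_k=0$.

**Proof of Lemma 1.** (a) For $u,v>0$, let $q$ be the denominator in (2), and put $u'=u+\epsilon/2$, $v'=v+\epsilon/2$. On either side of $u=v$, the second derivative of $\phi$ in the direction $(\dot u,\dot v)$ is
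$$8(v'\dot u-u'\dot v)^2/q^3\ge0.$$
The first and second derivatives match along $u=v$, so $\phi$ is $C^2$ in the open quadrant. By Cauchy–Schwarz,
$$(v'\dot u-u'\dot v)^2\le u'v'(u'+v')\Big(\frac{\dot u^2}{u'}+\frac{\dot v^2}{v'}\Big)\le\frac{q^3}4\Big(\frac{\dot u^2}u+\frac{\dot v^2}v\Big).$$
Summing over $\mathcal E$ gives $0\preceq\nabla^2h(x)\preceq\operatorname{diag}(\ell_j/x_j)$. Both convexity statements extend to the boundary by continuity.

(b) For $\zeta=(u,v)\ge0$, put $\omega_\zeta=(u-v)/(u+v)\in[-1,1]$, with $\omega_0=0$. Then $\phi(\zeta)=\|\zeta\|_1\varphi(\omega_\zeta)$, where $\varphi(\omega)=\omega^2/(1+\gamma|\omega|)$ satisfies $0<\varphi''\le2$. Also $\nabla\phi(\zeta)=G(\omega_\zeta)$, including at the origin, where
$$G=\big(\varphi+(1-\omega)\varphi',\ \varphi-(1+\omega)\varphi'\big),\qquad G'=\varphi''\cdot(1-\omega,\,-1-\omega).\tag{7}$$
We have $\phi(\zeta)=\langle G(\omega_\zeta),\zeta\rangle$ and $\|G'\|\le2\varphi''$. Hence, for every $\omega\in[-1,1]$,
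$$\begin{aligned}
\langle G(\omega_\zeta)-G(\omega),\zeta\rangle&=\|\zeta\|_1\int_\omega^{\omega_\zeta}(\varphi'(t)-\varphi'(\omega))\,dt\\
&\ge\frac{\|\zeta\|_1}4\big(\varphi'(\omega_\zeta)-\varphi'(\omega)\big)^2\ge\frac{\|\zeta\|_1}{16}\|G(\omega_\zeta)-G(\omega)\|^2.
\end{aligned}\tag{8}$$
The first inequality follows by inserting the factor $\varphi''(t)/2\le1$ in the integral. In particular, $\nabla h$ is a bounded selection of subgradients of $h$ on the orthant.

Let $\zeta,\zeta',\zeta^\star$ be the restrictions of $x,x',x^\star$ to one pair, and put $p=\nabla\phi(\zeta)-\nabla\phi(\zeta^\star)$. Applying (8) at $\zeta$ and at $\zeta^\star$ gives $\langle p,\zeta-\zeta^\star\rangle\ge\|\zeta^\star\|_1\|p\|^2/16$. By Young's inequality,
$$\langle p,\zeta'-\zeta^\star\rangle\ge-4\|\zeta'-\zeta\|^2/\|\zeta^\star\|_1.$$
Multiply by the weights and sum. ∎

**Proof of Lemma 2.** Write $z=z^{k+1}$. Both $\tilde x^k$ and $x^{k+1}$ are coordinatewise at least $\Gamma_kx^k/\Gamma_{k+1}$, and $x^{k+1}-\tilde x^k=\alpha_k(z-z^k)$. We apply (3) at $\tilde x^k$, use the identity $\Gamma_{k+1}x^{k+1}=\Gamma_kx^k+a_kz$, and bound the linearization of $h$ by $h$ at $x^k$ and $x^\star$. This gives
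$$\Gamma_{k+1}h(x^{k+1})\le\Gamma_kh(x^k)+a_kh(x^\star)+a_k\langle\nabla h(\tilde x^k),e^{k+1}\rangle+\tfrac12\|z-z^k\|_{H_k}^2.\tag{9}$$

We have $a_kT_k^{-1}=J:=t_kI+H_k$ and $a_k\mu_k=m_k/2$. If $m_k>0$, then $z>0$ and $B$ is differentiable at $z$. If $m_k=0$, all terms containing $m_k$ below are absent. The optimality condition for $z$ yields
$$\begin{aligned}
&a_k\big(g(z)-g(x^\star)+\langle\nabla h(\tilde x^k)+A^\top\bar y^k,e^{k+1}\rangle\big)\\
&\quad\le\tfrac12\big(\|e^k\|_J^2-\|e^{k+1}\|_J^2-\|z-z^k\|_J^2\big)+\frac{m_k}2\sum_j\ell_j\frac{(M_j-z_j)(z_j-x_j^\star)}{z_j}.
\end{aligned}\tag{10}$$

It remains to pass from $H_k$ to $H_{k+1}$. By Cauchy–Schwarz,
$$\frac{a_{k+1}^2}{\Gamma_kx_j^k+a_kz_j}\le\frac{a_k^2}{\Gamma_kx_j^k}+\frac{(a_{k+1}-a_k)^2}{a_kz_j}.$$
Therefore
$$\tfrac12\|e^{k+1}\|^2_{H_{k+1}}\le\tfrac12\|e^{k+1}\|_{H_k}^2+\frac{m_k}2\sum_j\ell_j\frac{(z_j-x_j^\star)^2}{z_j}.\tag{11}$$
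The last sum is unbounded as $z_j\to0$, but the barrier term in (10) compensates for it:
$$\frac{(z_j-x_j^\star)^2+(M_j-z_j)(z_j-x_j^\star)}{z_j}=\Big(1-\frac{x_j^\star}{z_j}\Big)(M_j-x_j^\star)\le M_j.$$
Now add (9), (10), (11) and the inequality $\Gamma_{k+1}g(x^{k+1})\le\Gamma_kg(x^k)+a_kg(z)$. ∎

**Proof of Lemma 3.** Let $W_k=\Gamma_k(\Phi(x^k,y)-P^\star)+\frac12\|e^k\|^2_{H_k}$. From step $k$ to step $k+1$, the difference $W_k-U_k$ changes by
$$a_k\big(\langle Az^{k+1},y\rangle-f^*(y)-f(Ax^\star)\big).$$
The problem defining $\hat y^{k+1}$ is $(\nu+1/\sigma_k)$-strongly convex. So this change is at most
$$a_k\big(\langle Ae^{k+1},\hat y^{k+1}\rangle-D(\hat y^{k+1})\big)+\frac{s_k}2\|y^k-y\|^2-\frac{s_k'}2\|\hat y^{k+1}-y\|^2-\frac{s_k}2\|\delta^k\|^2.$$
Adding Lemma 2 gives, on every sample path,
$$\begin{aligned}
W_{k+1}-W_k+a_kD(\hat y^{k+1})+\frac{s_k}2\|\delta^k\|^2\le{}&\frac{s_k}2\|y^k-y\|^2-\frac{s_k'}2\|\hat y^{k+1}-y\|^2\\
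&+\langle Ae^{k+1},a_k\delta^k-a_{k-1}\Delta^{k-1}\rangle\\
&+\frac{t_k}2\big(\|e^k\|^2-\|e^{k+1}\|^2-\|z^{k+1}-z^k\|^2\big)+\frac{m_k\Lambda}2.
\end{aligned}$$
We sum over $k<K$ and treat the three lines on the right in turn.

By (6) and $c_{k+1}\le ns_k'$, the first line sums to at most
$$\frac{c_0}2\|y^0-y\|^2-\langle\Xi,y-y^\star\rangle-\frac12\sum s_k'\eta_k,$$
and the last sum has mean zero.

By (5), the sum of the second line has the same expectation as
$$a_{K-1}\langle Ae^K,\Delta^{K-1}\rangle-\sum_{k=1}^{K-1}a_{k-1}\langle A(z^{k+1}-z^k),\Delta^{k-1}\rangle.$$
Conditions (4) and (5) give, for any $v$,
$$a_k|\langle Av,\Delta^k\rangle|\le\frac{t_k}2\|v\|^2+\frac{\rho s_k}{2n}\|\Delta^k\|^2.$$
The resulting dual terms have total expectation $\rho S/2$.

Finally, combine the resulting primal terms with the third line. As $t_k$ is nondecreasing, what remains is at most
$$\frac{t_0}2\|e^0\|^2+\sum_{k=1}^{K-1}\frac{t_k-t_{k-1}}2\|e^k\|^2+\frac\Lambda2\sum m_k.$$
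The claim follows from $\|e^k\|\le\|M\|$ and $\|e^0\|^2_{H_0}=a_0^2\chi_0/\Gamma_0$. ∎

**Proof of Theorem 1.** Here put $e^k=x^k-x^\star$ and $v^k=x^{k+1}-x^k$. The formula for $h$ is differentiable near $x^\star$, so $-A^\top y^\star-\nabla h(x^\star)\in\partial g(x^\star)$. Monotonicity of $\partial g$ and $\partial f^*$, together with Lemma 1(b), gives
$$\begin{aligned}
\langle Ae^{k+1},\bar y^k-y^\star\rangle&\le\tfrac1{2\tau}\big(\|e^k\|^2-\|e^{k+1}\|^2\big)-\tfrac12\big(\tfrac1\tau-L^\star\big)\|v^k\|^2,\\
\langle Ae^{k+1},y^\star-\hat y^{k+1}\rangle&\le\tfrac1{2\sigma}\big(\|y^k-y^\star\|^2-\|\hat y^{k+1}-y^\star\|^2-\|\delta^k\|^2\big).
\end{aligned}$$
Define
$$V_k=\frac{\|e^k\|^2}{2\tau}-\langle Ae^k,\Delta^{k-1}\rangle+\frac{\|\Delta^{k-1}\|^2}{2n\sigma}+\frac n{2\sigma}\|y^k-y^\star\|^2.$$
Adding the two inequalities and using (5) and (6), we obtain
$$\mathbb E_kV_{k+1}\le V_k-\Big[\tfrac12\big(\tfrac1\tau-L^\star\big)\|v^k\|^2+\langle Av^k,\Delta^{k-1}\rangle+\frac{\|\Delta^{k-1}\|^2}{2n\sigma}\Big].$$
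By the step-size condition, $V_k\ge\frac n{2\sigma}\|y^k-y^\star\|^2$, and the bracket is at least a positive multiple of $\|v^k\|^2+\|\Delta^{k-1}\|^2$.

Thus $V_k$ is a nonnegative supermartingale, and $(y^k)$ is almost surely bounded. The sequence $(x^k)$ lies in $X$. The expected squared norms of $v^k$, $\Delta^k$ and $\delta^k$ are summable, so all three tend to zero almost surely.

Along any convergent subsequence of the iterates, we may assume that the bounded subgradients $\nabla h(x^k)$ converge too. Their limit is a subgradient of $h$ at the limit point. Passing to the limit in
$$-v^k/\tau-A^\top\bar y^k-\nabla h(x^k)\in\partial g(x^{k+1}),\qquad Ax^{k+1}-\delta^k/\sigma\in\partial f^*(\hat y^{k+1})$$
shows that the cluster point is a saddle point. ∎

**Proof of Theorem 2.** Schedule (I) satisfies (4) with $\nu=0$ and $\rho=1$. It has $m_k=0$, $c_0=n/\sigma$ and $R=\|e^0\|^2/(2\tau)+\chi_0/2$. Since $D$ is separable,
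$$D(\hat y^{k+1})=n\,\mathbb E_kD(y^{k+1})-(n-1)D(y^k).$$
Summing, and using convexity and $D\ge0$, gives
$$K\,\mathbb ED(y_{(K)})\le\sum_{k<K}\mathbb ED(\hat y^{k+1})+(n-1)D(y^0).$$
Add Lemma 3 with $y=y^\star$, and use $\Phi(\cdot,y^\star)\ge P^\star$, to obtain the bound.

For the frozen version, $\Gamma_kx^k\ge x^0$ implies $H_k\preceq H_0$. So (9)–(11) hold with every $H_k$ replaced by $H_0$, and the rest of the proof is unchanged. ∎

**Proof of Theorem 3.** Schedule (II) has
$$s_k=\frac{\nu\Gamma_{k+1}}{2n},\qquad s_k'=(1+\nu\sigma_k)s_k\le2s_k,\qquad t_k=\frac{12n^2N^2}\nu\cdot\frac{\kappa(\kappa+1)}{\kappa+2},\qquad\rho=\frac12.$$
The sequence $t_k$ increases. The condition $c_k\le ns'_{k-1}$ reads $(n-\frac12)a_k\le na_{k-1}$, which is $\kappa+1\ge4n$. Thus (4) holds. Since $a_0/\Gamma_0=3/(6n-1)$, we also have
$$c_0=\nu\big(\tfrac12\Gamma_0+(n-\tfrac12)a_0\big)\le\nu\Gamma_0.$$

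The function $\Phi(x^0,\cdot)$ is $\nu$-strongly concave and is maximized at $y^0$. Hence $\Phi(x^0,y)+\frac\nu2\|y-y^0\|^2\le P(x^0)$ for all $y$. With $C=R+\Gamma_0(P(x^0)-P^\star)$, Lemma 3 becomes
$$\Gamma_K\mathbb E\big[\Phi(x^K,y)-P^\star\big]+S/4\le C-\mathbb E\langle\Xi,y-y^\star\rangle.\tag{12}$$
Taking $y=y^\star$ shows that $S\le4C$.

Now take $y=\nabla f(Ax^K)$, so that $\Phi(x^K,y)=P(x^K)$. Strong concavity gives
$$\tfrac\nu2\|y-y^\star\|^2\le P(x^K)-\Phi(x^K,y^\star)\le P(x^K)-P^\star.$$
By Young's inequality,
$$-\langle\Xi,y-y^\star\rangle\le\frac{\|\Xi\|^2}{\nu\Gamma_K}+\frac{\Gamma_K}2\big(P(x^K)-P^\star\big).$$
The summands of $\Xi$ are martingale differences, so
$$\mathbb E\|\Xi\|^2\le4n\sum s_k^2\,\mathbb E\|\delta^k\|^2\le2\nu\Gamma_KS.$$
Substituting in (12) yields
$$\frac{\Gamma_K}2\big(\mathbb EP(x^K)-P^\star\big)\le C+\tfrac74S\le8C.$$

It remains to estimate $16C/\Gamma_K$. We have $m_k=4(1+1/\kappa)\le5$ and $a_0^2/\Gamma_0\le30n$. Therefore
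$$R\le(K+6n)\big(6n^2N^2\|M\|^2/\nu+\tfrac52\Lambda\big).$$
Since $K+6n\ge7$, we have $\Gamma_K\ge\frac{16}{49}(K+6n)^3$. Also $\Gamma_0/\Gamma_K\le(6n/(K+6n))^3$. These three estimates give the stated bound. ∎

## 4 Worst-Case Examples

The first example shows that the hypothesis on $x^\star$ in Theorem 1 cannot be dropped, however small the steps.

Take $d=n=2$, $A_ix=x_i$, and $g$ the indicator of $[0,1]^2$. Use the PET data term of Section 2 with counts $(3,0)$ and background $(2,2)$. Let $h$ be the RDP with $\epsilon=0$, any $\gamma\ge0$, and $w_{12}=9(1+\gamma)/8$.

**Proposition 1.** *Run TOS-SPDHG on this problem from any starting point, with any fixed positive steps $T=\operatorname{diag}(\tau_1,\tau_2)$ and $\sigma_1,\sigma_2$. Then $x_{(K)}=\frac1K\sum_{k=1}^Kx^k$ satisfies*
$$\liminf_{K\to\infty}\mathbb E\big[\Phi(x_{(K)},y^\star)-P^\star\big]>0.$$
*In particular, neither the expected ergodic gap nor the expected objective error of $x_{(K)}$ tends to zero.*

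*Proof.* Put $y^\star=\nabla f(0)=(-\frac12,1)$. For $x\ge0$,
$$\langle y^\star,x\rangle+h(x)\ge\|x\|_1\big(\tfrac14-\tfrac34\omega_x+\tfrac98\omega_x^2\big)\ge\tfrac18\|x\|_1.\tag{13}$$
So $(0,y^\star)$ is the unique saddle point, and on the box the left side of (13) equals $\Phi(x,y^\star)-P^\star$.

Let $\eta=\min(1,\tau_1,\tau_2)/16$. We claim that among any four consecutive indices $m=k,\dots,k+3$, at least one satisfies
$$\|x^m\|_1+\|\bar y^m-y^\star\|_1\ge\eta.\tag{14}$$
Suppose that none does.

If $x_1^m=0$ for some $m\le k+2$ in this range, then $\partial_1h(x^m)\le0$ by (7). It follows that $x_1^{m+1}\ge\min(1,7\tau_1/16)\ge\eta$, which is excluded. Thus $x_1^k$, $x_1^{k+1}$ and $x_1^{k+2}$ are positive.

Next, $h(x)=\langle\nabla h(x),x\rangle$. So if $x^m\ne0$, then (13) gives a coordinate $j$ with $x_j^m>0$ and $y_j^\star+\partial_jh(x^m)\ge\frac18$. The update lowers this coordinate by more than $\tau_j/16$ before projecting, so $x_j^{m+1}=0$. For $m=k$ this coordinate must be $j=2$. For $m=k+1$ it must then be $j=1$, which gives $x_1^{k+2}=0$. This contradiction proves the claim.

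The map $\operatorname{prox}^{\sigma_i}_{f_i^*}$ fixes $y_i^\star$ and is $(1+\nu\sigma_i)^{-1}$-Lipschitz, with $\nu=4/3$. Hence
$$\mathbb E|y_i^{k+1}-y_i^\star|\le\frac12\Big(1+\frac1{1+\nu\sigma_i}\Big)\mathbb E|y_i^k-y_i^\star|+\sigma_i\,\mathbb Ex_i^{k+1}.$$
Summing and using $\bar y^k=3y^k-2y^{k-1}$, we find a constant $C$, independent of $K$, such that
$$\sum_{k=1}^K\mathbb E\|\bar y^k-y^\star\|_1\le C\Big(1+\sum_{k=1}^K\mathbb E\|x^k\|_1\Big).$$
The iterates are nonnegative, so (14) gives $\eta\lfloor K/4\rfloor\le C+(1+C)K\,\mathbb E\|x_{(K)}\|_1$. Now apply (13). ∎

The second example shows that a term of order $\Lambda/K^2$ is unavoidable for deterministic methods on the entropy-smooth class. It applies the resisting oracle of Guzmán and Nemirovski (2015) to blocks of pixels.

**Proposition 2.** *Let $d$ be a multiple of $K+1$, $X=[0,1]^d$ and $\ell_j=1$. Consider any deterministic method that queries $h$ and $\nabla h$ at $K$ points and returns a point of $X$. For some $\ell$-entropy-smooth $h$, its error in minimizing $h$ over $X$ is at least $\Lambda/(64(K+1)^2)$.*

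*Proof.* Put $q=K+1$, $r=\frac12\sqrt{d/q}$, $\delta=r/(2q)$ and $\lambda=\delta/4$. Split the pixels into $q$ equal blocks $I_1,\dots,I_q$, and let
$$u_i(x)=\sqrt{q/d}\sum_{j\in I_i}\big(x_j-\tfrac12\big).$$
Count the output as query number $q$. At query $x^t$, choose an unused block $i_t$ maximizing $|u_i(x^t)|$, and a sign $\varepsilon_t$ with $\varepsilon_tu_{i_t}(x^t)\ge0$. Answer according to
$$h_t(x)=\min_v\big\{\lambda F_t(v)+\tfrac12\|v-x\|^2\big\},\qquad F_t=\max_{s\le t}\big(\varepsilon_su_{i_s}-(s-1)\delta\big).$$
All pieces are 1-Lipschitz, and at $x^t$ the later pieces lie at least $\delta$ below piece $t$. So $F_q=F_t$ within distance $\delta/2$ of $x^t$. The minimizer defining $h_t(x^t)$ lies within distance $\lambda<\delta/2$ of $x^t$. Hence all answers agree with $h=h_q$.

This function is convex with a 1-Lipschitz gradient, so it is $\ell$-entropy-smooth on $X$. At the output,
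$$h(x^q)\ge\lambda F_q(x^q)-\lambda^2/2\ge-\lambda q\delta=-\lambda r/2.$$
At a suitable vertex of $X$ we have $h\le\lambda F_q\le-\lambda r$. The error is therefore at least $\lambda r/2=d/(64q^2)$. ∎

## 5 Conclusion

With constant steps, TOS-SPDHG solves the PET problem that motivates it when a solution has no neighbouring zero pixels, and can fail otherwise. Evaluating the prior's gradient at a running average removes the failure. A varying preconditioner, compensated by a vanishing barrier, then gives the $O(1/K^2)$ rate of smooth optimization without smoothing the prior.

The accelerated bound requires an upper bound on the pixel values and a global smoothness constant for the data term, which can be pessimistic in PET. Proposition 2 concerns the whole entropy-smooth class, so faster methods specific to the RDP remain possible. We have not tested the extension numerically.
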